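# The Cubic Cost of Precision in Learning Unanimously Acceptable Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lottery over $m$ alternatives must be approved by $n$ stakeholders, each of whom applies a hidden linear test of precision $\varepsilon$ and answers only yes or no. Choo, Goldberg and Teh showed that $O(nm\log n+m^4\log n\log(1/\varepsilon))$ expected queries suffice to find such a lottery or report that none exists. Their lower bound for large populations is $\Omega(n+m\log(1/\varepsilon))$. We give an always-correct algorithm with $O(nm+m^3\log^2 n\log(1/\varepsilon))$ expected queries, and we prove that neither exponent of $m$ can be lowered. With polynomially many stakeholders, $\Omega(m^{3-\delta}\log(1/\varepsilon))$ queries are necessary for any fixed $\delta>0$. With quasi-polynomially many, $\Omega(m^3\log(1/\varepsilon)/\log m)$ are necessary. With exponentially many, $\Omega(nm/\log m)$ are necessary at every precision. The lower bounds hold for randomized algorithms that may err.

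## 1 Introduction

Suppose that a system can be released only when every reviewer signs off, and that its operator may randomize among several configurations. Reviewers do not disclose their criteria, but they will say whether a particular mixture passes. How many such verdicts does the operator need?

Choo, Goldberg and Teh [2026] formalized this question with $n$ agents, $m$ alternatives, and expected-utility thresholds specified to precision $\varepsilon$. Write $L=\log(1/\varepsilon)$. One agent's acceptable set can be learned with $O(mL)$ queries, so learning everyone costs $O(nmL)$. Their randomized algorithm (their Theorem 3.4) learns only some of the agents, and makes
$$O\big(nm\log n+\min\{n,\,m^3\log n\}\cdot mL\big)\tag{1}$$
queries in expectation. For $n\ge m$ and small $\varepsilon$, their lower bound (their Theorem 4.1) is $\Omega(n+mL)$.

These results leave two costs undetermined. Ignoring logarithms, an additional agent costs between $1$ and $m$ queries, and an additional bit of precision costs between $m$ and $m^4$ queries. We show that in large populations the answers are $m$ and $m^3$.

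### 1.1 Our Results

**A faster algorithm.** We improve (1) to $O(nm+\min\{n,m^2\log^2n\}\cdot mL)$ (Theorem 3.1). The algorithm is always correct.

**A nearly cubic lower bound.** Our main lower bound is $\Omega(m^3L/\log m)$ for $n\ge m^{5\log m}$. For every fixed $h$, it is $\Omega(m^{3-1/(h+1)}L)$ once $n\ge m^{5h+6}$ (Theorem 4.1). Counting possible outputs cannot give such a bound, because every feasible instance has a solution described by fewer than $m$ agents, and hence by $O(m^2L)$ bits.

**Nearly $m$ queries per agent.** For $n\ge4^m$, we prove a lower bound of $\Omega(nm/\log m)$, even when $\varepsilon=1/2$ (Theorem 4.2).

### 1.2 Related Work

**Acceptable lotteries.** Teh and Goldberg [2026a, 2026b] use the same queries to minimize the number of rejections and the aggregate violation distance, respectively. The second paper shows that deterministically recovering all boundaries takes $\Omega(nmL)$ queries. That task is harder than finding one acceptable lottery. For the latter, the best previous bounds we know are those of Choo et al.

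**Low-dimensional and distributed linear programming.** Both (1) and our algorithm build on the reweighting method of Clarkson [1995]. His two-level algorithm already needs only $O(nm)$ violation tests for large $n$, but it restarts the reweighting about $m$ times and so would learn more halfspaces. Our way of growing a single sample resembles randomized rounding for online set cover [Alon et al., 2009]. We handle adaptivity by a martingale and a union bound, as in Ben-Eliezer and Yogev [2020].

For linear programs with $d$ variables and $L$-bit coefficients held by $s$ servers, Vempala, Wang and Woodruff [2020] place the blackboard communication between $s+d^2L$ and $sd+d^4L$, up to logarithms. Ghadiri et al. [2024] give better protocols for well-conditioned inputs. Our lower bounds concern membership queries, and we do not claim them for arbitrary messages.

**Lower bounds for weak oracles.** Quadratic or nearly quadratic lower bounds in the dimension are known for convex optimization with binary first-order queries [Basu et al., 2025], function values [Kerger, 2026], and membership in one convex body [Vempala, 2026]. In our problem each halfspace can be queried separately, and an exact solution is required. Our proofs adapt three established ideas: information that must be uncovered in stages [Nemirovski, 1994], pointer chasing within linear programs [see Assadi et al., 2019], and simulating one query model by another [Raz and McKenzie, 1999].

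## 2 Model and Preliminaries

Logarithms are binary, $[k]=\{1,\dots,k\}$, and $n,m\ge2$. The agents form the set $N=[n]$. A *lottery* is a point of $\Delta=\{\mathbf x\in\mathbb R^m_{\ge0}:\sum_jx_j=1\}$.

Fix $\varepsilon\le1/2$ with $1/\varepsilon$ an integer. Agent $i$ has hidden utilities $\mathbf u_i\in\{0,\varepsilon,\dots,1\}^m$ and a hidden threshold $\tau_i\in\{\varepsilon,\dots,1\}$. Its acceptable set is $\mathcal A_i=\{\mathbf x\in\Delta:\langle\mathbf u_i,\mathbf x\rangle\ge\tau_i\}$.

**Query model.** The call $\mathrm{Query}(i,\mathbf x)$ tells whether $\mathbf x\in\mathcal A_i$. The algorithm must return a lottery in $\bigcap_i\mathcal A_i$, or Null if this intersection is empty.

Let $\mathsf R(n,m,\varepsilon)$ be the least $T$ for which some randomized algorithm makes at most $T$ queries and is correct with probability at least $2/3$ on every instance. By Markov's inequality, lower bounds on $\mathsf R$ also apply, within a factor of three, to the expected cost of always-correct algorithms. The function $\mathsf R$ is nondecreasing in $n$ and $m$, since we can add agents who accept everything and can duplicate alternatives.

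**Inequalities as agents.** Any inequality $\langle\mathbf a,\mathbf x\rangle\ge0$ with integer coefficients of absolute value at most $1/(2\varepsilon)$ describes an agent. Take $\tau=\varepsilon\lfloor1/(2\varepsilon)\rfloor$ and $u_j=\tau+\varepsilon a_j$.

**Known tools.** For $C\subseteq N$, let $\mathbf x_C$ be the lexicographically largest lottery accepted by all of $C$, or Null if there is none. We call the lotteries of this form *candidates*.

**Lemma 2.1** (Choo et al., 2026, Lemmas 3.1 and 3.2). *The procedure $\mathrm{LearnHyperplane}(i)$ determines $\mathcal A_i$ exactly with $O(mL)$ queries.*

**Lemma 2.2** (Matoušek et al., 1996; Choo et al., 2026, Appendix C.6). *Every candidate equals $\mathbf x_C$ for some $C$ with $|C|\le m-1$, so there are at most $n^m$ candidates. There is also a set $N^*$ of at most $m$ agents such that every candidate is either unanimously acceptable or rejected by a member of $N^*$.*

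## 3 A Faster Algorithm for Learning Unanimously Acceptable Lotteries

The algorithm behind (1) draws $\Theta(m^2)$ fresh agents in each round and then consults all $n$ agents. Ours keeps one growing sample, and in each round it consults about $n/\log n$ agents.

Set $\ell=\lceil\log n\rceil$, $T=12m\ell$, $M=3m\ell$ and $p=TM/n$. To *learn* agent $i$ means to run $\mathrm{LearnHyperplane}(i)$ and add $i$ to $C$.

**Algorithm 1.** If $p\ge1$, learn every agent and return $\mathbf x_N$. Otherwise, repeat the following trial until it returns.

1. Set $C=\varnothing$ and $w_i=1$ for all $i$. Learn each agent independently with probability $p$.
2. Repeat for $T$ rounds:
   - Set $\mathbf x=\mathbf x_C$, and return Null if $\mathbf x$ is Null.
   - If $\sum_iw_i>2n$, abandon the trial.
   - Query each agent $i$ on $\mathbf x$ independently with probability $\min\{1,w_i/\ell\}$.
   - For each queried agent $i$ who rejects, learn $i$ with probability $\min\{1,pw_i\}$, and then double $w_i$.
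3. If $\mathbf x_C$ is Null, return Null. Otherwise query everyone on $\mathbf x_C$, and return it if all accept.

**Theorem 3.1.** *Algorithm 1 is always correct. In expectation it learns $O(\min\{n,m^2\log^2n\})$ agents and makes*
$$O\big(nm+\min\{n,\,m^2\log^2n\}\cdot mL\big)$$
*queries.*

*Proof idea (informal).* The coins tossed so far for an unlearned agent $i$ have total probability $pw_i$. Nobody who rejects the current candidate has been learned, so these agents are unlikely to have total weight above $M/p$. Hence the total weight stays below $2n$, which bounds both kinds of queries. Meanwhile the members of $N^*$ keep doubling their weights, which can happen only $O(m\log n)$ times. The proof is in Appendix A.

The first term always improves on (1), and the second does so when $\log n=o(m)$. Interleaving the two algorithms attains the better bound in every regime.

## 4 Lower Bounds on Query Complexity

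We first show that the exponent $3$ in Theorem 3.1 is optimal.

**Theorem 4.1.** *For every $\varepsilon$ and all sufficiently large $m$, the following hold.*

1. *For each fixed integer $h\ge1$, if $n\ge m^{5h+6}$, then $\mathsf R(n,m,\varepsilon)=\Omega_h(m^{3-1/(h+1)}L)$.*
2. *If $n\ge m^{5\log m}$, then $\mathsf R(n,m,\varepsilon)=\Omega(m^3L/\log m)$.*
3. *If $n\ge m^m$, then $\mathsf R(n,m,\varepsilon)=\Omega(m^3L)$.*

*Proof idea (informal).* The instance has nearly $m$ stages. A stage contains many thin slabs, each formed by two agents. One slab has zero width, and its index selects the relevant part of the next stage. There are too many slabs to measure one by one, so the algorithm must locate a point close to all of them.

The normals of the slabs lie very near a hidden subspace of dimension $\Theta(m)$. We show that this makes locating such a point cost $\Omega(m^2L)$ queries. The stages reuse the same variables at finer and finer scales, and decoy copies prevent skipping ahead. The proof is in Appendix B.1.

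The other term of Theorem 3.1 is optimal up to a factor $O(\log m)$.

**Theorem 4.2.** *For every $\varepsilon$, all sufficiently large $m$, and $n\ge4^m$, we have $\mathsf R(n,m,\varepsilon)=\Omega(nm/\log m)$.*

*Proof idea (informal).* We hide a tree of implications among agents who accept everything. One path of length $\Theta(m)$ determines which alternatives must receive probability zero. A lottery tests only $O(\log m)$ implications on the unexplored part of this path, and finding the agent who holds a given implication takes $\Omega(n)$ tests. The proof is in Appendix B.2.

Together with Theorem 3.1, these results nearly determine the complexity in two regimes.

**Corollary 4.3.** *Let $m$ be sufficiently large.*

1. *If $m^{5\log m}\le n\le m^2L$, the query complexity lies between $\Omega(m^3L/\log m)$ and $O(m^3L\log^2n)$.*
2. *If $n\ge\max\{4^m,\,m^2L\log^2n\}$, it lies between $\Omega(nm/\log m)$ and $O(nm)$.*

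## 5 Conclusion and Future Work

Up to logarithmic factors, exact unanimity in large populations costs $m$ queries per agent and $m^3$ queries per bit of precision. Besides those factors, two gaps remain. We do not know whether nearly $m$ queries per agent are needed when $n$ is polynomial in $m$. We also do not know the cost of precision for moderate populations, such as $n=m^2$.

## References

- N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor. The online set cover problem. *SIAM J. Comput.*, 2009.
- S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.
- A. Basu, P. Kerger and M. Molinaro. Tight lower bounds for binary first-order oracles for convex optimization. arXiv:2511.02082, 2025.
- O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. *PODS*, 2020.
- E. Bombieri and W. Gubler. *Heights in Diophantine Geometry*. Cambridge University Press, 2006.
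- D. Choo, P. W. Goldberg and N. Teh. Learning unanimously acceptable lotteries via queries. arXiv:2604.17505, 2026.
- K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
- P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.
- A. K. Lenstra, H. W. Lenstra and L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 1982.
- J. Matoušek, M. Sharir and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 1996.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
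- R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 1999.
- N. Teh and P. W. Goldberg. Learning lotteries with minimal stakeholder violations from membership queries. arXiv:2610.37828, 2026a.
- N. Teh and P. W. Goldberg. Learning acceptable lotteries via queries: minimizing aggregated violation distances. arXiv:2611.29555, 2026b.
- S. S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.
- S. S. Vempala, R. Wang and D. P. Woodruff. The communication complexity of optimization. *SODA*, 2020.

## A Omitted Proofs from Section 3

### A.1 Proof of Theorem 3.1

We begin with **correctness**. The algorithm returns Null only when some of the agents have no common lottery, and it returns a lottery only when everyone is known to accept it.

We turn to the **query complexity**. If $p\ge1$, then $n\le36m^2\ell^2$ and Lemma 2.1 gives the bound. So assume $p<1$, and consider one trial. We call a random decision about whether to learn an agent a *coin*. By induction, the success probabilities of agent $i$'s coins sum to at most $pw_i$, with equality while $i$ is unlearned.

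**Step 1: The cost of a trial.** The total weight is at most $2n$ before the queries of any round, so it never exceeds $4n$. The expected number of learned agents is therefore at most $4np=144m^2\ell^2$. The expected number of other queries is at most $T\cdot2n/\ell+n=O(nm)$.

**Step 2: Trials are rarely abandoned.** Fix a candidate $\mathbf x$, and let $V(\mathbf x)$ be the set of agents who reject it. Follow the coins of these agents in the order in which they are tossed. Since $(1-q)e^q\le1$, the quantity
$$\mathbf 1[\text{all these coins have failed}]\cdot\exp(\text{sum of their success probabilities})$$
is a nonnegative supermartingale starting at $1$. It ever exceeds $e^M$ with probability at most $e^{-M}$. By Lemma 2.2, this happens for some candidate with probability at most $n^me^{-M}\le e^{-4}$.

Suppose it happens for none. At the start of a round, no member of $V(\mathbf x_C)$ has been learned, so the total weight of this set is at most $M/p=n/T$. Each round thus adds at most $n/T$ to the total weight, and the trial is not abandoned.

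**Step 3: Progress.** Call a round *active* if it reaches its queries and its candidate is not unanimously acceptable. Charge it to the pair $(i,w_i)$, where $i$ is the first member of $N^*$ who rejects the candidate.

This agent is unlearned, so $w_i<2/p\le n$. Hence $w_i=2^c$ for some $0\le c<\ell$. In each round charged to $(i,2^c)$, the weight of $i$ doubles with probability $\min\{1,2^c/\ell\}$. The expected number of active rounds is therefore at most
$$m\sum_{c=0}^{\ell-1}(1+\ell/2^c)\le3m\ell=T/4.$$
So all $T$ rounds are active with probability at most $1/4$.

Once the candidate is unanimously acceptable, it never changes. A trial therefore returns with probability at least $3/4-e^{-4}>1/2$. Trials are independent, so Step 1 and Lemma 2.1 give the theorem. ∎

## B Omitted Proofs from Section 4

Throughout, $m$ is sufficiently large and $o(1)$ refers to $m\to\infty$. We use random instances. By averaging, it suffices to consider deterministic decision trees of depth $T$ that succeed on them with probability at least $2/3$. Such a tree produces at most $2^T$ different lists of queries.

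### B.1 Proof of Theorem 4.1

A *schedule* with $K$ stages assigns to each $i\in\{2,\dots,K+1\}$ a parent $\pi(i)\in[i-1]$. Let
$$\mathrm{ch}(k)=\{k,\pi(k),\pi(\pi(k)),\dots\}\setminus\{1\}.$$
The intervals $\{\pi(i),\dots,i-1\}$ for $i\in\mathrm{ch}(k)$ partition $[k-1]$. The *depth* of the schedule is $\max_{k\le K}|\mathrm{ch}(k)|$, and its *length* is $E=\sum_i(i-\pi(i))\ge K$.

**Proposition B.1.** *Let $h\ge1$, and suppose there is a schedule with $K$ stages, depth at most $h$, and length at most $m/10$. Then $\mathsf R(n,m,\varepsilon)=\Omega(Km^2L)$ for all $n\ge m^{5h+6}$.*

We first derive the theorem. Given an integer $s\ge2$, let $K=s^h-1$. Obtain $\pi(i)-1$ from $i-1$ by setting its lowest nonzero base-$s$ digit to zero. The depth is at most $h$. At most $s^{h-e}$ numbers have their lowest nonzero digit in position $e\in\{0,\dots,h-1\}$, and each contributes less than $s^{e+1}$ to the length. Hence $E\le hs^{h+1}$.

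- For part 1, take $s=\lfloor(m/(10h))^{1/(h+1)}\rfloor$.
- For part 2, take $s=2$ and the largest $h$ with $h2^{h+1}\le m/10$. Then $K=\Omega(m/\log m)$ and $5h+6\le5\log m$.
- For part 3, use instead $\pi(i)=i-1$ and $K=h=\lfloor m/10\rfloor$.

It remains to prove the proposition. Distinguishing a population that accepts everything from one with a single agent who rejects everything takes $\Omega(n)$ queries. This settles the case $L<m^7$, in which $Km^2L\le n$. So assume $L\ge m^7$, and set
$$r=\lfloor m/200\rfloor,\qquad d=50r,\qquad B=m^5,\qquad Q=\lfloor(2\varepsilon)^{-1/35}\rfloor,$$
$$W=Q^8,\qquad\Gamma=Q^{10},\qquad T=\lfloor\tfrac14r^2K\log Q\rfloor.$$
We show that $T$ queries do not suffice. Note that $\log Q=\Theta(L)$. Consequently $T$, and every quantity of the form $2^{O(m^6\log m)}$, is at most $Q^{o(1)}$. We write $|\cdot|$ for the Euclidean norm.

We use two classical facts.

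- **Reduced bases** [Lenstra et al., 1982]. Every lattice $\Lambda$ of rank at most $d$ has a basis $(g_i)$ with $\prod_i|g_i|\le2^{d^2}\det\Lambda$. In particular, each $g_i$ has distance at least $2^{-d^2}|g_i|$ from the span of the others.
- **Siegel's lemma** [Bombieri and Gubler, 2006, Section 2.9]. A system of $a<d$ homogeneous linear equations in $d$ unknowns, with integer coefficients bounded by $H\ge1$, has a nonzero integer solution $g$ with $\|g\|_\infty\le(dH)^{a/(d-a)}$. For $a\le2r$ and $H=Q^{22}$, this gives $\|g\|_\infty\le Q$.

#### Step 1: A single stage

The *data* of a stage consist of the following independent uniform choices:

- the coefficients $P_0,\dots,P_{r-1}\in[Q^{21}]^d$ of a vector polynomial $P(X)=\sum_eP_eX^e$;
- vectors $z,w_1,\dots,w_B\in[W]^d$;
- noise values $\nu_1,\dots,\nu_B\in[\Gamma]$.

Put
$$c_j=P(j)+w_j,\qquad\beta_j=\langle w_j,z\rangle+\nu_j.$$
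A *probe* is a triple $(j,v,\theta)\in[B]\times\mathbb R^d\times\mathbb R$. Its answer is the sign of $\langle c_j,v\rangle-\theta$, which may be zero. We will show that approximating $z$ requires a list of probes that is very unlikely to fit a random $P$.

**Refining a lattice.** Fix a reduced basis for each lattice $\Lambda\subseteq\mathbb Z^d$. Call a basis vector *short* if its norm is at most $Q^9$. Let $\sigma(\Lambda,v)$ be the maximum of $|\langle g,v\rangle|$ over short basis vectors $g$, or $0$ if there are none.

If $u\in\Lambda$ and $\|u\|_\infty\le W$, then the coefficient of a basis vector $g$ in $u$ has absolute value at most $2^{d^2}|u|/|g|\le Q^9/(d|g|)$. Hence, for such $u$,
$$u\text{ is an integer combination of short basis vectors, and }|\langle u,v\rangle|\le Q^9\sigma(\Lambda,v).\tag{2}$$

Suppose $\sigma=\sigma(\Lambda,v)>0$. Let $v'$ be the orthogonal projection of $v$ onto the span of the short basis vectors. Expanding $v'$ in their dual basis gives $|v'|\le d2^{d^2}\sigma$. Let $\bar v$ be a nearest integer vector to $Q^{21}v'/\sigma$, so that $\|\bar v\|_\infty\le Q^{22}$.

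Define $\Lambda[v]$ to consist of the integer combinations of short basis vectors that are orthogonal to $\bar v$. Then
$$|\langle u,v\rangle|=|\langle u,\,v'-\sigma Q^{-21}\bar v\rangle|\le\sqrt d\,|u|\,\sigma Q^{-21}\qquad\text{for all }u\in\Lambda[v].\tag{3}$$

A list of probes *pins* index $j$ if it contains probes $(j,v_1,\theta_1),\dots,(j,v_r,\theta_r)$, possibly with repetitions, with the following property. Setting $\Lambda_0=\mathbb Z^d$ and $\Lambda_i=\Lambda_{i-1}[v_i]$, we have
$$\sigma_i:=\sigma(\Lambda_{i-1},v_i)>0\quad\text{and}\quad|\langle c_j,v_i\rangle-\theta_i|\le Q^9\sigma_i\qquad\text{for all }i\in[r].\tag{4}$$
The list is *rich* if it pins at least $r$ indices. Extending a rich list keeps it rich.

**Lemma B.2.** *Fix $w_1,\dots,w_B$ and a list of at most $T$ probes. Over the choice of $P$, the list is rich with probability at most $Q^{-r^2}$.*

*Proof.* Fix a set $J$ of $r$ indices and a sequence of $r$ probes for each, with all $\sigma_i$ positive. There are at most $T^{r^2}$ choices. The resulting lattices do not depend on $P$. For $j\in J$, let $g_{j,i}$ be a short basis vector that attains $\sigma_i$ in the sequence for $j$.

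Let $D_j(X)=\prod_{j'\in J\setminus\{j\}}(X-j')$. For $q\in[Q^{11}]^{J\times[r]}$, consider the shift
$$P\longmapsto P+\sum_{j\in J}D_j(X)\sum_{i=1}^rq_{j,i}\,g_{j,i}.$$
It changes each coordinate of each coefficient by at most $Q^{20+o(1)}\le Q^{21}$. For $j\in J$, it changes $c_j$ by $D_j(j)\sum_iq_{j,i}g_{j,i}$, where $1\le|D_j(j)|\le B^r$.

Start from any integer polynomial $P$, and consider the $i$-th inequality (4) for $j$ after the shift. For $i'>i$ we have $g_{j,i'}\in\Lambda_i$. By (3), these vectors together change $\langle c_j,v_i\rangle$ by at most $Q^{-1+o(1)}\sigma_i\le\sigma_i$. In contrast, each unit of $q_{j,i}$ changes it by at least $\sigma_i$.

Thus, given $q_{j,1},\dots,q_{j,i-1}$, at most $3Q^9$ values of $q_{j,i}$ can lead to a shift satisfying this inequality. The fraction of shifts that satisfy all $r^2$ inequalities is at most $(3/Q^2)^{r^2}$.

Extend the box from which $P$ is drawn by $Q^{21}$ in both directions in each coordinate. The new box is $3^{rd}$ times larger, and every one of its shifts contains the original box. Averaging over $q$ shows that a random $P$ satisfies all the inequalities with probability at most $3^{rd}(3/Q^2)^{r^2}$. The union bound gives $(3^{51}T/Q^2)^{r^2}\le Q^{-r^2}$. ∎

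Call a guess $z'\in\mathbb R^d$ *close* if $\|z'-z\|_\infty\le Q^4$.

**Lemma B.3.** *Consider a deterministic player who knows $P$ and $\beta_1,\dots,\beta_B$, and who adaptively makes at most $T$ probes and $T$ guesses. The probability that it makes a close guess while its earlier probes do not form a rich list is $o(1)$.*

*Proof.* **The simulation.** We answer the probes with a simulator that initially knows only $P$ and the $\beta_j$. For each $j$, it keeps a lattice $\Lambda_j$, initially $\mathbb Z^d$, and a set $X_j$ of integer vectors, initially empty. It knows $\langle w_j,x\rangle$ for all $x\in X_j$. Let $F_j\subseteq[W]^d$ be the set of vectors with these inner products.

On a probe $(j,v,\theta)$, the simulator repeats the following as long as the sign of $\langle P(j)+w,v\rangle-\theta$ is not constant over $w\in F_j$.

- If $|X_j|<r-1$, it performs a *refinement*. It adds $\bar v$ to $X_j$, replaces $\Lambda_j$ by $\Lambda_j[v]$, and is told $\langle w_j,\bar v\rangle$.
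- Otherwise $j$ becomes *heavy*. The simulator is told $w_j$ and sets $F_j=\{w_j\}$.

Indices that are not heavy are *light*.

By (2) and induction, $\Lambda_j$ contains every integer vector $u$ with $\|u\|_\infty\le W$ that is orthogonal to $X_j$. If the sign is not constant, then some $w\in F_j$ gives a different sign from $w_j$. Applying (2) to $w-w_j$ shows that $\sigma(\Lambda_j,v)>0$ and that the inequality in (4) holds.

So refinements are well defined, and every heavy index is pinned. Stop the simulation when $r$ indices are heavy. It suffices to bound the probability of a close guess before then.

**Two events.** Call the data *interior* if all coordinates of $z$ and of the $w_j$ lie in $[m^{-7}W,(1-m^{-7})W]$. This fails with probability $O(m^{-7}Bd)=o(1)$.

For each light $j$, maintain a nonzero integer vector $g_j$ orthogonal to $X_j$, with $\|g_j\|_\infty\le Q$. Initially $g_j$ is the first unit vector. At a refinement of $j$, use Siegel's lemma to choose a new $g_j$ orthogonal to the enlarged set $X_j$ and to all currently heavy vectors $w_{j'}$. This choice does not need the newly revealed value.

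There are at most $Br\le m^6$ refinements. For $s\le m^6$, put
$$\delta_s=Wm^{-17(s+1)}=Q^{8-o(1)}.$$
After $s$ refinements, call $z$ *good* if $|\langle g_j,z\rangle|\ge\delta_s|g_j|$ for all light $j$. For interior data, $z$ is initially good.

**Claim.** *Condition on the simulator's knowledge at a moment when $s$ refinements have occurred. Let $g$ be a nonzero integer vector with $\|g\|_\infty\le Q$ that is orthogonal to all heavy $w_j$. Let $I$ be an interval of length $\lambda|g|$, where $\lambda\ge Q^2$. Then*
$$\Pr\big[\text{the data are interior, }z\text{ is good, and }\langle g,z\rangle\in I\big]\le6m^{10}\lambda/\delta_s.$$

To prove the claim, define
$$N_j(\zeta)=\big|\{w\in F_j:\beta_j-\langle w,\zeta\rangle\in[\Gamma]\}\big|,$$
and let $N_j^\circ(\zeta)$ count only the interior $w$. For $\zeta\in[W]^d$, the conditional probability that $z=\zeta$ is proportional to $\prod_jN_j(\zeta)$.

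Let $\zeta$ be interior and good. Let $u$ be an integer multiple of $g$ with $|u|\le m^{-10}\delta_s$. Then $\zeta+u\in[W]^d$. For heavy $j$, we have $N_j(\zeta+u)=N_j(\zeta)$.

For light $j$, partition $\mathbb Z^d$ into lines $w+\mathbb Zg_j$. Consider a line containing a point $w$ counted by $N_j^\circ(\zeta)$. Put $a=|\langle g_j,\zeta\rangle|$ and $a'=|\langle g_j,\zeta+u\rangle|$. Then
$$\delta_s|g_j|\le a\le dQ^9,\qquad|a'-a|\le m^{-10}a.$$
The line contributes at most $\Gamma/a+1$ points to $N_j^\circ(\zeta)$. It also contains at least $\Gamma/a'-1$ points $w'=w+qg_j$ with $\beta_j-\langle w',\zeta+u\rangle\in[\Gamma]$. Each of these satisfies $|q|a'\le\Gamma+|\langle w,u\rangle|$, so
$$|w'-w|\le2\Gamma/\delta_s+2\sqrt d\,m^{-10}W\le m^{-7}W/2.$$
These points therefore lie in $[W]^d$. Since $g_j$ is orthogonal to $X_j$, they lie in $F_j$.

As $\Gamma/a\ge Q/d$, summing over lines gives $N_j(\zeta+u)\ge(1-2m^{-10})N_j^\circ(\zeta)$. Multiplying over the $B=m^5$ indices, we obtain
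$$\Pr[\text{the data are interior and }z=\zeta]\le2\Pr[z=\zeta+u].$$

Now let $u$ range over the multiples of $\lceil2\lambda/|g|\rceil g$, a vector of norm at most $3\lambda$. At least $m^{-10}\delta_s/(3\lambda)$ of them are admissible, and the intervals $I+\langle g,u\rangle$ are disjoint. Sum the last inequality over these $u$ and over all interior good $\zeta$ with $\langle g,\zeta\rangle\in I$. The right-hand sides total at most $2$, which proves the claim.

**Applying the claim.** Just before refinement $s+1$, apply the claim to the new $g_j$, with $I$ centered at $0$ and $\lambda=2\delta_{s+1}$. The probability that the data are interior and $z$ stops being good at this refinement is at most $12m^{-7}$. Making an index heavy preserves goodness. So with probability $1-o(1)$, the data are interior and $z$ is good throughout.

At a guess $z'$, choose $g$ orthogonal to the heavy vectors by Siegel's lemma. Apply the claim with $I$ centered at $\langle g,z'\rangle$ and $\lambda=2\sqrt d\,Q^4$. The probability that the data are interior, $z$ is good, and this guess is close is at most $Q^{-4+o(1)}$. A union bound over the $T$ guesses completes the proof. ∎

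#### Step 2: The instance

Draw independent data $P^{(k)},z_k,w_{k,j},\nu_{k,j}$ for each stage $k\in[K]$, and define $c_{k,j}$ and $\beta_{k,j}$ as above. In $\mathbb Z^{r+d}$, put
$$a_{k,j}=(1,j,\dots,j^{r-1},\,c_{k,j}),\qquad y_k=\big(-\langle P^{(k)}_0,z_k\rangle,\dots,-\langle P^{(k)}_{r-1},z_k\rangle,\,z_k\big).$$
Then $\langle a_{k,j},y_k\rangle=\beta_{k,j}-\nu_{k,j}$, and $|\langle a_{k,j},y_\ell\rangle|\le Q^{29+o(1)}$ for all $k,j,\ell$.

Also draw, independently and uniformly:

- *true labels* $b_2,\dots,b_{K+1}\in[B]$;
- *offsets* $\psi_{i,b,\ell}\in[Q^{32}]$, for $2\le i\le K$, $b\in[B]$ and $\pi(i)\le\ell\le i$.

**Variables.** The variables are $t_0,\dots,t_K$, then $p_1,\dots,p_K$, a vector $y\in\mathbb R^{r+d}$, and finally $\xi_{i,\ell},\eta_{i,\ell}$ for $2\le i\le K+1$ and $\pi(i)-1\le\ell\le i-1$. There are at most $6E+1+51r\le m-1$ of them. Write
$$f_{i,\ell}(b)=\eta_{i,\ell}-2b\,\xi_{i,\ell}+b^2t_\ell.$$

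**Fixed constraints.** For all indices at which the variables exist, and all $b\in[B]$, we impose
$$Q^{34}t_0=1,\quad t_{\ell-1}=Q^{34}t_\ell,\quad\xi_{i,\ell-1}=Q^{34}\xi_{i,\ell},\quad\eta_{i,\ell-1}=Q^{34}\eta_{i,\ell},\quad f_{i,i-1}(b)\ge0.$$

**Stage constraints.** Take a stage $k$, an *address* $\alpha\in[B]^{\mathrm{ch}(k)}$, and an index $j\in[B]$. Put $\chi_i=\mathbf 1[\alpha_i=b_i]$ for $i\in\mathrm{ch}(k)$, and put $\chi_1=1$. The address is *true* if all these indicators equal $1$. Define
$$G_{k,\alpha,j}=p_k+\langle a_{k,j},y\rangle-\chi_k\beta_{k,j}t_k-\sum_{i\in\mathrm{ch}(k)}\Big(\chi_i\sum_{\ell=\pi(i)}^{i-1}\langle a_{k,j},y_\ell\rangle t_\ell+\sum_{\ell=\pi(i)}^{i}\psi_{i,\alpha_i,\ell}\,t_\ell\Big).$$
Two agents, one for each sign, impose
$$\pm G_{k,\alpha,j}\le\sum_{i\in\mathrm{ch}(k)}f_{i,\pi(i)-1}(\alpha_i)-f_{k+1,k}(j)+2\Gamma\big(1-\chi_k\mathbf 1[j=b_{k+1}]\big)t_k.\tag{5}$$
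The *margin* of such an agent at a point is the right side minus the left side.

**Conversion to lotteries.** Replace the $e$-th variable by $x_e-x_m$, and the constant $1$ by $\sum_ex_e$. All coefficients become integers of absolute value at most $mQ^{34}\le1/(2\varepsilon)$, so each inequality is an agent. Counting each equation twice, we use at most $2KB^{h+1}+KB+2m\le m^{5h+6}$ agents. The remaining agents accept everything. Call this instance $\mathcal I$.

Every assignment whose values are at most $1/(2m)$ in absolute value comes from a lottery. Indeed, set unused variables to zero and take $x_m=(1-\text{sum of the values})/m\ge1/(2m)$.

**Lemma B.4.** *The instance $\mathcal I$ is feasible, and every solution satisfies $t_K>0$ and $f_{K+1,K}(b_{K+1})=0$. In particular, a given lottery can be a solution for at most two values of $b_{K+1}$.*

*Proof.* Set $t_\ell=Q^{-34(\ell+1)}$ and $y=\sum_{\ell=1}^Ky_\ell t_\ell$. Set $\xi_{i,\ell}=b_it_\ell$ and $\eta_{i,\ell}=b_i^2t_\ell$, so that $f_{i,\ell}(b)=(b-b_i)^2t_\ell$. The fixed constraints hold.

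At the true address of stage $k$, the value $G_{k,\alpha,j}$ equals a quantity independent of $j$ plus
$$-\nu_{k,j}t_k+\sum_{\ell>k}\langle a_{k,j},y_\ell\rangle t_\ell.$$
Choose $p_k$ so that $G_{k,\alpha,b_{k+1}}=0$. Both sides of (5) then vanish for $j=b_{k+1}$. For other $j$, we have $|G_{k,\alpha,j}|\le\Gamma t_k$, while the right side is at least $(2\Gamma-B^2)t_k$.

At any other address, let $i$ be the smallest element of $\mathrm{ch}(k)$ with $\alpha_i\ne b_i$. The form $G_{k,\alpha,j}$ differs from its counterpart at the true address only in the coefficients of $t_\ell$ for $\ell\ge\pi(i)$. Hence $|G_{k,\alpha,j}|\le Q^{33}t_{\pi(i)}$. The right side of (5) is at least
$$t_{\pi(i)-1}-B^2t_k\ge(Q^{34}-B^2)\,t_{\pi(i)}.$$
So all constraints hold. All variables are at most $1/(2m)$ in absolute value, so the assignment comes from a lottery.

Now take any solution. The fixed constraints give $t_\ell>0$, and they make the polynomials $f_{i,\ell}$ with the same $i$ positive multiples of one another. Suppose that $f_{i,i-1}(b_i)=0$ for $2\le i\le k$. Adding the two inequalities (5) for the true address and $j=b_{k+1}$ gives $f_{k+1,k}(b_{k+1})\le0$, so this value is zero too. Induction gives $f_{K+1,K}(b_{K+1})=0$. Finally, $f_{K+1,K}$ is a quadratic with leading coefficient $t_K>0$, so it has at most two roots. ∎

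#### Step 3: No stage can be skipped

Suppose that a decision tree of depth $T$ succeeds on $\mathcal I$ with probability at least $2/3$. Fix $k\in[K]$. Let $\mathcal I_k$ be obtained from $\mathcal I$ by replacing $b_{k+1},\dots,b_{K+1}$ with a symbol outside $[B]$, so that every indicator involving them is zero.

In $\mathcal I_k$, the data of stage $k$ occur only in the agents of stage $k$. Indeed, another stage can use $y_k$ only with a factor $\chi_i$ for some $i>k$, and these factors are now zero.

Consider a query to an agent $(k,\alpha,j,\pm)$ of $\mathcal I_k$. Let $v$ consist of the last $d$ coordinates of
$$y-\sum_{i\in\mathrm{ch}(k)}\chi_i\sum_{\ell=\pi(i)}^{i-1}y_\ell t_\ell.$$
The margin is
$$\mp\big(\langle c_{k,j},v\rangle-\chi_k\beta_{k,j}t_k\big)+(\text{terms involving no data of stages }k,\dots,K).\tag{6}$$
The query thus translates into a probe $(j,v,\theta)$ for stage $k$, whose answer determines the agent's reply. Among the data of stages $k,\dots,K$, the translation uses only $\beta_{k,j}$. If $\chi_kt_k\ne0$, we also regard the query as first making the guess $v/t_k$ for $z_k$.

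Call a list of queries *$k$-rich* if its queries to stage $k$ translate, by this rule, into a rich list of probes.

**Lemma B.5.** *For each $k$, the list of queries made on $\mathcal I$ is $k$-rich with probability at least $2/3-o(1)$.*

*Proof.* Run the tree on $\mathcal I_k$. A *key* is a pair $(i,b)$ with $k<i\le K+1$ and $b\in[B]$. It is *true* if $b=b_i$. Initially no key is marked. Two kinds of queries are *critical*.

- A query to an agent $(k',\alpha,j,\pm)$ with $k'>k$ has the keys $(i,\alpha_i)$, for $i\in\mathrm{ch}(k')$ with $i>k$. Let $\tau$ be the maximum of $|t_\ell|$ over its unmarked keys $(i,\alpha_i)$ and over $\pi(i)\le\ell\le i$, with $\tau=0$ if it has no unmarked key. The query is critical if $\tau>0$ and its margin has absolute value at most $Q^{30}\tau$. It then marks all its keys.
- A query to an agent $(k,\alpha,j,\pm)$ is critical if it makes a guess that is not close, the key $(k+1,j)$ is unmarked, and its margin has absolute value at most $2\Gamma|t_k|$. It then marks $(k+1,j)$.

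**Few queries are critical.** Fix a list of queries and the positions of its first $r^2K$ critical queries. There are at most $4^T$ choices, and each determines the marks up to the last of these positions. Condition on everything except the vectors $w_{k,j}$ and the offsets $\psi_{i,b,\ell}$ with $i>k$. We associate with each of these queries a random variable that occurs in the margin of no earlier critical query.

For the first kind, take an offset $\psi_{i,\alpha_i,\ell}$ of an unmarked key with $|t_\ell|=\tau$. Given all other variables, at most $2Q^{30}+1$ of its $Q^{32}$ values make the margin small enough.

For the second kind, (6) shows that $w_{k,j}$ enters the margin as $\mp\langle w_{k,j},v-z_kt_k\rangle$. Some coordinate of $v-z_kt_k$ exceeds $Q^4|t_k|$ in absolute value. Take that coordinate of $w_{k,j}$. At most $4Q^6+1$ of its $Q^8$ values make the margin small enough.

Exposing these variables in order, we see that all the margin conditions hold with probability at most $Q^{-r^2K}$. Since $4^TQ^{-r^2K}=o(1)$, with probability $1-o(1)$ there are fewer than $r^2K$ critical queries. In that case at most $r^2K^2\le m^4$ keys are marked.

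The run on $\mathcal I_k$ and its marks are independent of $b_{k+1},\dots,b_{K+1}$. So a true key is marked with probability at most $m^4/B+o(1)=o(1)$.

**The two runs agree.** Suppose that no true key is ever marked. We check that each query before the first close guess receives the same reply in $\mathcal I$ and $\mathcal I_k$.

- Agents outside stages $k,\dots,K$ are identical in the two instances.
- For a stage $k'>k$, every term in which the two margins differ belongs to a true key of the query, and that key is unmarked. The difference is therefore at most $Q^{30}\tau$. If it changed the reply, the query would be critical and would mark a true key.
- For stage $k$, the margins differ only when $\chi_kt_k\ne0$ and $j=b_{k+1}$, and then they differ by $2\Gamma|t_k|$. If this changed the reply, the query would mark the true key $(k+1,b_{k+1})$.

The output on $\mathcal I_k$ is independent of $b_{K+1}$. By Lemma B.4, it solves $\mathcal I$ with probability at most $2/B$. Hence, with probability at least $2/3-o(1)$, the run on $\mathcal I_k$ makes a close guess and the two runs agree up to that query.

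Finally, condition on everything except the data of stage $k$. The run on $\mathcal I_k$ is then a player as in Lemma B.3. So, except with probability $o(1)$, the queries preceding a close guess form a $k$-rich list. ∎

#### Step 4: Summing over the stages

By Lemma B.5, the expected number of $k$ for which the run on $\mathcal I$ is $k$-rich is at least $(2/3-o(1))K$.

For an upper bound, fix a list of queries and condition on everything except $P^{(1)},\dots,P^{(K)}$. The translation into probes for stage $k$ does not depend on $P^{(k)},\dots,P^{(K)}$, because $\beta_{k,j}$ does not. So $k$-richness is determined by $P^{(1)},\dots,P^{(k)}$. By Lemma B.2, its probability given $P^{(1)},\dots,P^{(k-1)}$ is at most $Q^{-r^2}$.

Take a union bound over the at most $2^T$ lists and the $2^K$ sets of stages. The run is $k$-rich for at least $K/2$ values of $k$ with probability at most
$$2^{T+K}Q^{-r^2K/2}=o(1).$$
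The expected number of such $k$ is therefore at most $(1/2+o(1))K$, a contradiction. Hence $\mathsf R(n,m,\varepsilon)>T=\Omega(Km^2L)$, which proves Proposition B.1 and Theorem 4.1. ∎

### B.2 Proof of Theorem 4.2

#### Step 1: The instance

Let $\ell=\lceil5\log m\rceil$, and let $K$ be the largest multiple of $2\ell$ that is at most $m/2$. Take a complete binary tree of depth $K$. From the root downwards, label the two edges leaving each internal node with distinct alternatives. Choose these uniformly among the alternatives not used on either edge leaving an ancestor.

Each internal node $v$ independently *points* to a uniformly random child. Let $a(v)$ be the label of the edge to that child, and let $Z(v)$ be the set of labels on the path from the root to $v$. Node $v$ carries the constraint
$$x_{a(v)}\le\sum_{j\in Z(v)}x_j.$$
Following the pointers from the root gives the *true path*, which ends at a leaf $\omega$.

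For each $A\subseteq[m]$ with $|A|=K+1$ and each $i\notin A$, a fixed agent imposes $x_i\le\sum_{j\in A}x_j$. This uses at most $m2^m$ agents and leaves $n'\ge n/2$ others.

Each internal node independently chooses a uniformly random *owner* among these $n'$ agents. An agent accepts a lottery if all the constraints that it owns hold. Except with probability $4^K/n'=o(1)$, the owners are distinct. We then have a valid instance for every $\varepsilon$, since all coefficients lie in $\{-1,0,1\}$.

The uniform lottery on $[m]\setminus Z(\omega)$ is a solution. Indeed, for a node $v$ off the true path, $Z(v)$ contains a label outside $Z(\omega)$, namely the label of the edge that leaves the true path.

Conversely, the constraints along the true path force every solution to vanish on $Z(\omega)$. The fixed agents allow at most $K$ zero coordinates. So every solution has zero set exactly $Z(\omega)$, and this set determines $\omega$.

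#### Step 2: What the queries reveal

A lottery $\mathbf x$ *exposes* $v$ if one of the two labels $i$ leaving $v$ satisfies $x_i>\max_{j\in Z(v)}x_j$, where the empty maximum is $0$. The constraint of an unexposed node holds whichever way the node points.

A node is *found* when a lottery exposing it is sent to its owner. The *view* consists of all the labels, together with the nodes found by each query so far and their pointers. It determines all the replies. Given the view, the pointers and owners of unfound nodes are independent. Each such pointer is uniform. Each such owner is uniform among those of the $n'$ agents who have not received a lottery exposing the node.

Divide the internal nodes of the true path into consecutive *segments* of $2\ell$ nodes. The *exit* of a segment is the next node on the path. A segment is *open* as long as at least $\ell$ of its nodes are unfound.

**Lemma B.6.** *For every $t$, the expected number of nodes in open segments that the $t$-th query exposes is $O(\log m)$.*

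*Proof.* Fix a linear order of the alternatives and a node $z$, and follow the pointers from $z$. Call an internal node $v$ on this path a *peak* if one of its outgoing labels lies above all labels on the path from $z$ to $v$. Call $z$ *bad* if there are at least $\kappa=\lceil100\log m\rceil$ peaks.

Condition on the labels chosen above $z$. The followed and unfollowed labels along the path from $z$ have the relative order of independent uniform real numbers. At each peak, the followed label therefore sets a new record with conditional probability at least $1/2$. The number $Y$ of records among the followed labels satisfies
$$\mathbb E[2^Y]\le\prod_{i\le K}(1+1/i)=K+1.$$
By Hoeffding's and Markov's inequalities, $z$ is bad with probability at most $e^{-\kappa/8}+(K+1)2^{-\kappa/4}\le2m^{-18}$.

A node has at most $4^\ell\le4m^{10}$ descendants at distance $2\ell$, and their subtrees are independent given the labels above them. The probability that at least $m^2$ of them are bad is at most $(8m^{-8})^{m^2}$. Take a union bound over all nodes and all $m!$ orders. With probability at least $1-1/m$, no node has $m^2$ bad descendants at distance $2\ell$ under any order.

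Now order the alternatives by their probabilities in the $t$-th query, breaking ties by index. Fix the levels of the tree occupied by one segment. Condition on the view before the query and on all pointers outside these levels. This determines the first node of the segment and which of its possible exits are bad.

An exit whose route from that first node contains at least $\ell$ unfound nodes is the actual exit with probability at most $2^{-\ell}$. Hence the probability that some open segment has a bad exit is at most $1/m+Km^22^{-\ell}\le2/m$.

Otherwise, consider the first open segment. Every exposed node of the true path from its exit onwards is a peak. So the query exposes at most $2\ell+\kappa$ nodes in open segments. In the exceptional case it exposes at most $K$, and the lemma follows. ∎

#### Step 3: Counting found nodes

Suppose that a tree of depth $T$ succeeds with probability at least $2/3-o(1)$. For $v$ on the true path, let $e_v$ be the number of queries that expose $v$ while its segment is open. Lemma B.6 gives $\mathbb E[\sum_ve_v]=O(T\log m)$.

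Let $F$ be the number of nodes on the true path that are found by a query made while their segment is open. At most $2\sum_ve_v/n'$ nodes have $e_v\ge n'/2$. If an unfound node has so far been exposed fewer than $n'/2$ times, then the next exposure finds it with probability at most $2/n'$, even given the view and all the pointers. Therefore
$$\mathbb E[F]\le\frac4{n'}\,\mathbb E\Big[\sum_ve_v\Big]=O\Big(\frac{T\log m}{n}\Big).$$

On the other hand, the output can be correct for at most one leaf. If the path to that leaf contains at least $\ell$ unfound nodes, then it is the true path with conditional probability at most $2^{-\ell}$. So with probability at least $1/2$, no segment is open at the end.

In that event each segment contributes more than $\ell$ nodes to $F$, so $F\ge K/2$. Thus $\mathbb E[F]\ge K/4=\Omega(m)$, and $T=\Omega(nm/\log m)$. ∎
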